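\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[capitalize]{cleveref}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Hl}{H_{2,\mathrm{lin}}}
\newcommand{\Wun}{W_{\mathrm{un}}}
\newcommand{\Wl}{W_{\mathrm{leak}}}
\newcommand{\Wb}{W_{\mathrm{bal}}}
\newcommand{\We}{W_{\mathrm{exch}}}
\newcommand{\Wd}{W_{\mathrm{den}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{The Price of Security\\ in Best Arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learner has $T$ pulls to find the best of $K$ arms in a $d$--dimensional linear bandit, while a copycat watches which arms are pulled. Cohen and G\"unl\"u gave a secure algorithm for this problem that plays sums of arms. We ask how much of the error exponent \emph{any} secure algorithm must give up.

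We characterize this trade--off by a single--letter covering problem, for every set of arms, every finite set of coded arms and every hardness measure. The characterization is always tight within a factor of two, and is exact to first order when security is expensive. It shows that leaking at most $\ell$ nats divides the exponent by $\Theta\big(1+\frac{d}{1+\ell/\ln(eK/d)}\big)$ in the worst case over $K\le e^d$ uncoded arms. For orthogonal arms we find the sharp constants. With equivocation $\ln L$, the optimal exponent is $T/(W\Hl)$, where $W\sim L+2\ln K$ if the copycat's prior is exchangeable, and $W\sim 8K/\ln(K/L)$, for $2\le L\ll K$, if it may be any prior with a uniform best arm. Sums of $s$ arms divide these values by $s$, and by no more.
\end{abstract}

\section{Introduction}
In best arm identification, a player samples the arms of a bandit $T$ times and then names the arm with the highest expected reward. Good algorithms are adaptive: they move their effort to the arms that look promising. For this reason their actions carry information. A firm that tests product variants in public, for example, shows its competitors which variants did well, even if its sales figures stay secret.

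Cohen and G\"unl\"u \cite{CG} formalized this problem for linear bandits. A learner, Leah, is watched by a copycat, Chloe, who sees the pulls but not the rewards. Up to a hardness parameter, the optimal error exponent without security is of order $T/\ln d$ \cite{YT}, and a non--adaptive algorithm attains $T/d$. By playing \emph{coded arms}, which are sums of up to $d/2$ arms, the algorithm of \cite{CG} attains $T/\ln^2 d$ while leaving Chloe with $d/2$ candidates.

The fundamental limits of this model are not known. How does the best exponent depend on the amount of information revealed? Can an adaptive algorithm hide what it learns? And what does coding contribute? To our knowledge, no converse is available for coded algorithms.

\subsection{Main Contributions}
We write the error exponent as $T/(WH)$, where $H$ is the hardness of the instance, and call $W$ the \emph{price} of the algorithm.

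Our first result (\Cref{thm:general}) reduces the optimal price to a static problem. Call an allocation of pulls a \emph{certificate} for an instance if it suffices to confirm that instance's best arm. Every reliable algorithm displays a certificate to Chloe. Conversely, up to one additional un--secure budget, Leah can leak only $\ell$ nats whenever a random allocation, drawn blindly, certifies each instance with probability $e^{-\ell}$. A similar statement gives the equivocation under any fixed prior.

We then solve the static problem. Any algorithm that plays $N$ vectors in $\R^d$ can be replaced by one that leaks at most $\ell$ nats, with a slowdown of $O(1+\Psi_N(\ell))$, where
\begin{equation}\label{eq:psi}
\Psi_N(\ell)=\frac{d}{1+\ell/\ln(eN/d)} .
\end{equation}
This is optimal (\Cref{thm:universal}). For the hardness measure of \cite{CG,YT} and $K$ orthogonal arms, we find the first--order constants (\Cref{thm:sharp}). They depend strongly on what Chloe knows:
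\begin{center}
\begin{tabular}{ll}
\hline
Requirement & Uncoded price\\
\hline
Chloe can reliably exclude no arm & $2\ln K$\\
$L$ candidates, exchangeable priors & $L+2\ln K$\\
$L$ candidates, all balanced priors & $8K/\ln(K/L)$\\
$\ell$ nats about the whole model & $8K/\ell+2\ln K$\\
\hline
\end{tabular}
\end{center}
Here a prior is balanced if its best arm is uniform. Sums of $s$ arms divide every entry by $s$, until the price reaches a constant. Coding thus acts as a gain in signal power, which secure and un--secure algorithms share equally.

Finally, we determine the minimax price over arm sets for this hardness measure, up to constants (\Cref{thm:linear}). In particular, for $d^2\le K\le e^d$ and in the worst case, keeping \emph{one bit} of the best arm hidden under all balanced priors costs as much as giving up adaptivity altogether.

\subsection{Related Work}
The closest work is \cite{CG}. Hiding a learner's conclusion from an observer of its queries was studied for binary search by Tsitsiklis, Xu and Xu \cite{TXX} and in \cite{Xu,XXY}. There too, worst--case and Bayesian notions of privacy have very different costs. The authors of \cite{TXX} ask for a universal way to make sequential strategies private, and \Cref{thm:universal} gives one for our setting. Covert \cite{CB} and deceptive \cite{Vur} exploration hide the fact that learning takes place. Differential privacy \cite{CBWT} and secret sharing \cite{SCG} protect the reward data. We measure information by the maximal leakage of \cite{IWK}.

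Without security, the minimax exponent was studied in \cite{ABM,CL,YT}. Our certificates are the allocations that appear in the converses of Komiyama, Tsuchiya and Honda \cite{KTH} and Degenne \cite{Deg}. For unstructured bandits, these converses are tight within a factor of two \cite{KJH}. We need a version that holds for the allocation Chloe actually sees.

We also borrow several tools. Our explicit algorithm adds decoys to Successive Rejects \cite{ABM}. Instances with geometrically separated gaps appear in Goldberger's refinement \cite{Gol} of \cite{CL}. The proof of \Cref{thm:general} uses a confirmation phase in the spirit of \cite{YI}, and that of \Cref{thm:universal} uses the barrier method of Batson, Spielman and Srivastava \cite{BSS}. That measuring sums improves precision is classical \cite{Hot}.

\section{Problem Statement}
All logarithms are natural, $[K]=\{1,\dots,K\}$, and $\|z\|_V^2=z^\top Vz$. We write $\asymp$ for equality up to absolute constant factors.

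\subsection{Linear Bandits with Coded Arms}
The arms $\cA=\{a(1),\dots,a(K)\}$ are distinct and span $\R^d$, where $d\ge2$. Leah may play any vector of a finite set $\cX\supseteq\cA$, and $N=|\cX|$. The main example is $\cX_s$, the set of sums of between one and $s$ distinct arms. Thus $s=1$ is the uncoded case, and \cite{CG} uses $s=d/2$.

At time $t\le T$, Leah picks $x_t\in\cX$, using the past and private randomness. She receives $\langle x_t,\theta\rangle+\eta_t$, where the $\eta_t$ are independent standard Gaussians. At the end she outputs an arm $\hat i$. Let $p(i)=\langle a(i),\theta\rangle$. The parameter lies in the set $\Theta$ of vectors with a unique best arm $i^*(\theta)$. This set is open and has full measure, and $i^*$ is locally constant on it.

\subsection{The Price of an Algorithm}
A \emph{hardness measure} is any function $H:\Theta\to(0,\infty)$. Let $\Delta_k$ be the gap between the largest and the $k$--th largest expected reward. The measure used in \cite{YT,CG} is
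\[
\Hl=\max_{2\le k\le d}k/\Delta_k^2 .
\]
An algorithm, specified for every $T$, has \emph{price} $W$ if
\[
\liminf_{T\to\infty}-\frac1T\ln P_\theta(\hat i\ne i^*)\ge\frac1{WH(\theta)}\quad\text{for all }\theta\in\Theta .
\]
Let $\Wun$ be the infimum of the prices of all algorithms, and assume it is finite. The limit in $T$ is always taken first.

We describe algorithms through a parameter $\tau\to\infty$. An algorithm with at most $W\tau+o(\tau)$ pulls and error probability at most $e^{-\tau/H(\theta)+o(\tau)}$ has price $W$. Unused pulls are spent on $a(1)$.

\subsection{Main Estimation Results}
A \emph{design} is a vector $w\in[0,\infty)^{\cX}$. Its \emph{cost} is $|w|=\sum_xw_x$, and $V(w)=\sum_xw_xxx^\top$. If a fixed list of pulls has Gram matrix $V\succ0$, the least squares estimate is $\hat\theta\sim\mathcal N(\theta,V^{-1})$. In particular, $\|\hat\theta-\theta\|_V^2\sim\chi^2_d$.

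By the Kiefer--Wolfowitz theorem \cite{KW}, every finite spanning set has a G--optimal design $\pi$. It has cost one and satisfies $\|x\|^2_{V(\pi)^{-1}}\le d$ for all $x$ in the set, with equality on the support of $\pi$.

\section{What a Copycat Can Learn}
Chloe knows the algorithm and observes $\bx=(x_1,\dots,x_T)$. The constraint in \cite{CG} concerns the size of a list that contains $i^*$ with high probability, and it leaves open what Chloe knows about $\theta$ beforehand. This turns out to matter, so we treat three versions.

\begin{definition}[Security Constraints]\label{def:sec}\leavevmode
\begin{enumerate}
\item The \emph{leakage} of an algorithm is $\limsup_T\cL_T$, where $\cL_T=\ln\sum_{\bx}\sup_{\theta\in\Theta}P_\theta(\bx)$.
\item An algorithm is \emph{$L$--secure} for a prior $\Pi$ on $\Theta$ if, for $\theta\sim\Pi$, the best guess of $i^*$ from $\bx$ is correct with probability at most $1/L+o(1)$. We then speak of equivocation $\ln L$.
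\item A list computed from $\bx$ is \emph{reliable} if, under every $\theta$, it contains $i^*$ with probability tending to one. An algorithm is \emph{deniable} if, under every $\theta$, every reliable list equals $[K]$ with probability tending to one.
\end{enumerate}
\end{definition}

Let $\Wl(\ell)$, $W_\Pi(L)$ and $\Wd$ be the infimum prices of algorithms that have leakage at most $\ell$, are $L$--secure for $\Pi$, and are deniable, respectively. A prior is \emph{balanced} if $i^*$ is uniform on $[K]$. For orthogonal arms $a(i)=e_i$, it is \emph{exchangeable} if it is invariant under permutations of the coordinates. Let $\Wb(L)$ and $\We(L)$ be the infimum prices of algorithms that are $L$--secure for all priors in the respective class.

The quantity $\cL_T$ is the maximal leakage \cite{IWK}: seeing $\bx$ multiplies the probability of guessing any function of $\theta$ by at most $e^{\cL_T}$. Under a balanced prior, $\sum_\bx\max_jP(i^*=j,\bx)\le e^{\cL_T}/K$. Hence
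\begin{equation}\label{eq:bal}
\Wb(L)\le\Wl(\ln(K/L)).
\end{equation}

\subsection{Example: Two Finalists among Decoys}
Suppose Leah spends her last round on her two finalists and $L-2$ random decoys. Under an exchangeable prior, these $L$ arms look alike. Now suppose Chloe knows that the runner--up is always arm $i^*+1$ modulo $K$. The best arm may still be uniform. Yet for $L\ll\sqrt K$ the last round typically contains only one consecutive pair, and Chloe finds $i^*$. To be secure for all balanced priors, Leah must also hide the other good arms.

\subsection{A Lower Bound for All Algorithms}
\begin{definition}[Certificate]
A design $w$ \emph{certifies} $\lambda\in\Theta$ if
\[
H(\theta)\,\|\theta-\lambda\|^2_{V(w)}\ge2
\]
for all $\theta\in\Theta$ with $i^*(\theta)\ne i^*(\lambda)$. Let $F(\lambda)$ be the set of these designs.
\end{definition}

A certificate remains one if $V(w)$ is increased. For fixed $w$, the set of certified $\lambda$ is closed in $\Theta$, hence measurable. The next lemma says that Chloe can read a certificate off the pulls.

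\begin{lemma}\label{lem:observed}
Let an algorithm have price $W$, and let $W'>W$. There are a finite set $\cG$ of designs of cost at most $W'$, independent of $T$, and a function $\hat w(\bx)\in\cG$, such that $P_\lambda(\hat w\in F(\lambda))\to1$ for every $\lambda\in\Theta$.
\end{lemma}
\begin{proof}
Let $T_x$ count the pulls of $x$. Put $\bar w_x=WT_x/T$, $\epsilon=(W'-W)/(2N)$ and $\hat w_x=\epsilon(\lceil\bar w_x/\epsilon\rceil+1)$. Then $\hat w$ ranges over a finite set, and $|\hat w|\le W'$.

Fix $\lambda$. Let $\mathcal C$ be the compact set of designs of cost $W$ whose sup--norm distance from $F(\lambda)$ is at least $\epsilon$. If $\bar w\notin\mathcal C$, then $\hat w$ dominates a member of $F(\lambda)$, so $\hat w\in F(\lambda)$. The set $\mathcal C$ is covered by finitely many of the open sets
\[
O=\{w:\ H(\theta)\|\theta-\lambda\|^2_{V(w)}<2(1-\gamma)\},
\]
where $i^*(\theta)\ne i^*(\lambda)$ and $\gamma\in(0,1)$. It suffices to show that $P_\lambda(\bar w\in O)\to0$ for each of them.

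Under $\lambda$, the log--likelihood ratio of $\lambda$ to $\theta$ is
\[
\frac{T}{2W}\|\theta-\lambda\|^2_{V(\bar w)}+Z,\qquad Z=\sum_t\langle x_t,\lambda-\theta\rangle\eta_t ,
\]
and $\mathrm EZ^2=O(T)$. Let $E$ be the event that $\bar w\in O$, $\hat i=i^*(\lambda)$ and $Z\le T^{2/3}$. A change of measure gives
\[
P_\lambda(E)\le e^{(1-\gamma)T/(WH(\theta))+T^{2/3}}P_\theta(\hat i\ne i^*(\theta))\to0 .
\]
The last two conditions in $E$ hold with $P_\lambda$--probability tending to one, which proves the claim.
\end{proof}

A secure algorithm must therefore use certificates that serve many instances at once. Call a finite set $\Lambda\subset\Theta$ balanced if the uniform prior on it is balanced.

\begin{lemma}\label{lem:count}
Let $\Lambda$ be finite and balanced, and let an algorithm have price $W<W'$. Assume that either its leakage is at most $\ell$, or it is $L$--secure for all balanced priors, with $L\ge2$ and $\ell=\ln(2K/L)$. Then some design of cost at most $W'$ certifies at least a fraction $e^{-\ell}$ of $\Lambda$.
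\end{lemma}
\begin{proof}
Let $\rho$ be the largest fraction of $\Lambda$ certified by a member of $\cG$. In the first case, \Cref{lem:observed} gives
\[
1-o(1)=\frac1{|\Lambda|}\sum_{\bx}\sum_{\lambda\in\Lambda}P_\lambda(\bx)\mathbf 1\{\hat w\in F(\lambda)\}\le\rho\,e^{\cL_T}.
\]

In the second case we use random coding. For each $j\in[K]$, independently, draw $\lambda_j$ uniformly from the members of $\Lambda$ with best arm $j$. The uniform prior on $\{\lambda_j\}$ is balanced. Chloe guesses uniformly among the $j$ with $\hat w\in F(\lambda_j)$. The true index qualifies with probability $1-o(1)$. Given the true instance and $\hat w$, the expected number of wrong indices that qualify is at most $K\rho$. By Jensen's inequality, Chloe succeeds with probability at least $(1-o(1))/(1+K\rho)$. There are finitely many codebooks, so one of them does this well for infinitely many $T$. Hence $L\le1+K\rho$, and $\rho\ge L/(2K)$.
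\end{proof}

\section{Secure Algorithms with Optimal Error Exponents}
We define two single--letter quantities. Each is the infimum of the $W$ for which there is a random design $w$, taking finitely many values of cost at most $W$, with the following property.
\begin{itemize}
\item For $\Gamma(\ell)$: $P(w\in F(\lambda))\ge e^{-\ell}$ for every $\lambda\in\Theta$.
\item For $\Gamma_\Pi(L)$: $w$ is jointly distributed with $\theta\sim\Pi$, it certifies $\theta$ almost surely, and $i^*(\theta)$ cannot be guessed from $w$ with probability above $1/L$.
\end{itemize}

\begin{theorem}\label{thm:general}
For all $\cA$, $\cX$, $H$, $\ell\ge0$, $\Pi$ and $L\ge1$,
\begin{align*}
\max\{\Gamma(\ell),\Wun\}&\le\Wl(\ell)\le\Gamma(\ell)+\Wun,\\
\max\{\Gamma_\Pi(L),\Wun\}&\le W_\Pi(L)\le\Gamma_\Pi(L)+\Wun .
\end{align*}
\end{theorem}

The bounds differ by a factor of at most two. Their ratio tends to one when the secure price is much larger than $\Wun$. The next theorem determines how much larger it can be. Recall $\Psi$ from \eqref{eq:psi}.

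\begin{theorem}\label{thm:universal}
There are absolute constants $C,c>0$ such that, for all $\cA$, $\cX$, $H$ and $\ell\ge0$,
\[
\Wl(\ell)\le C\,(1+\Psi_N(\ell))\,\Wun .
\]
For all $d\ge160$, $d\le K\le e^d$ and $\ell\ge0$, there are $K$ uncoded arms and a hardness measure with $\Wl(\ell)\ge c\,(1+\Psi_K(\ell))\Wun$.
\end{theorem}

The last two theorems concern the model of \cite{CG}, that is, $H=\Hl$ and $\cX=\cX_s$ with $1\le s\le d$.

\begin{theorem}\label{thm:sharp}
Let $a(i)=e_i$ with $K=d\ge6$, and let $2\le L\le K$ be an integer. Then
\begin{align}
\Wd&=\frac{2\ln K}{s}+O(1),\label{eq:den}\\
\We(L)&=\frac{L+2\ln K}{s}+O\big(1+\sqrt{L/s}\big),\label{eq:exch}\\
\Wb(L)&=\frac{8+o(1)}{s}\cdot\frac{K}{\ln(K/L)}+O(1),\label{eq:balsharp}\\
\Wl(\ell)&=\frac{1+o(1)}{s}\Big(\frac{8K}{\ell}+2\ln K\Big)+O(1).\label{eq:leaksharp}
\end{align}
The implied constants are absolute. The $o(1)$ terms vanish as $K/L\to\infty$ in \eqref{eq:balsharp} and as $\min\{K,\ell\}\to\infty$ in \eqref{eq:leaksharp}. Moreover, for all $\ell\ge0$,
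\begin{equation}\label{eq:leakall}
\Wl(\ell)\asymp1+\frac1s\Big(\ln K+\frac K{1+\ell}\Big).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:linear}
Let $K\ge d\ge160$ and $s\ln K\le d$. For all $\ell\ge0$ and $2\le L\le K$, with suprema over sets of $K$ arms in $\R^d$,
\begin{align*}
\sup_\cA\Wl(\ell)&\asymp1+\frac{\ln d+\Psi_K(\ell)}s,\\
\sup_\cA\Wb(L)&\asymp\frac{\Psi_K(\ln(K/L))}s .
\end{align*}
The upper bound on $\Wl$ holds for all $K\ge d\ge2$ and $s\le d$.
\end{theorem}

If $K\ge d^2$, then $\Psi_K(\ln K)\ge d/3$. The price of $L=2$ is then of order $d/s$, the same as that of zero leakage.

These results also locate those of \cite{CG}. By \eqref{eq:exch} and \Cref{thm:linear}, the smallest weight that gives $d/2$ candidates at price $O(\ln^2d)$ is $s=\Theta(d/\ln^2d)$. The $O(T\Delta_2^2/d)$ bound for uncoded algorithms in \cite[Lemma~1]{CG} has a counterpart in \eqref{eq:exch} with $L=d$. That bound needs a prior, however. If Chloe's list must be reliable under every $\theta$, then \eqref{eq:den} gives a full list, without coding, at the un--secure price up to an additive constant.

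\begin{algorithm}[t]
\caption{Successive Rejects with Decoys}\label{alg:decoy}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\begin{algorithmic}[1]
\Require $\tau$, $1\le m\le d$, sizes $n_2\le\dots\le n_m\le K$, $n_k\ge k$
\Ensure The arm in $S_1$
\State $u_k\gets\frac2k\big(1+\frac5{\sqrt k}\big)$ for $2\le k\le m$; $u_{m+1}\gets0$
\If{$m=K$} $S_m\gets[K]$
\Else\ $S_m\gets$ the $m$ best arms according to $\textsc{Screen}(8d/m)$
\EndIf
\State $B_{m+1}\gets[K]$
\For{$k=m$ down to $2$}
  \State Draw $B_k$ uniformly with $S_k\subseteq B_k\subseteq B_{k+1}$, $|B_k|=n_k$
  \State $\textsc{Measure}(B_k,u_k-u_{k+1})$
  \State $\hat p_k(i)\gets$ precision--weighted mean over rounds $m,\dots,k$
  \State $S_{k-1}\gets S_k$ without its arm of lowest $\hat p_k$
\EndFor
\end{algorithmic}
\end{algorithm}

The upper bounds in Theorems~\ref{thm:sharp} and~\ref{thm:linear} come from \Cref{alg:decoy}. Leah keeps a private set $S_k$ of candidates and measures a larger public set $B_k$. A rejected arm stays in the public set as a decoy until it is dropped at random. Four lemmas treat decoding, error probability, leakage and the number of pulls. The theorems are then proved in the Appendix.

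\begin{lemma}\label{lem:decode}
For $s\le d$ and $u>0$, the following procedures exist. Their pulls lie in $\cX_s$ and are determined by their arguments and $\tau$.
\begin{enumerate}
\item $\textsc{Measure}(B,u)$, for $|B|\ge2$, uses $(|B|/s+4)u\tau+o(\tau)$ pulls. It returns independent $\mathcal N(p(i),\frac1{u\tau})$ estimates for $i\in B$.
\item $\textsc{Screen}(u)$ uses $8u\tau/s+o(\tau)$ pulls. It returns jointly Gaussian unbiased estimates of all $p(i)$, each of variance at most $\frac d{u\tau}$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) Let $b=|B|$ and $s'=\min\{s,\lfloor b/2\rfloor\}$. Play the sums of all $s'$--subsets of $B$ equally often, and regress the rewards on the indicator vectors of the subsets. The Gram matrix per pull has diagonal entries $s'/b$ and off--diagonal entries $\frac{s'(s'-1)}{b(b-1)}$. It therefore dominates $I/\kappa$, where $\kappa=\frac{b(b-1)}{s'(b-s')}$. If $s'=s$, then $\kappa\le\frac bs+\frac b{b-s}\le\frac bs+2$. Otherwise $\kappa\le4$. The estimates thus have covariance $\Sigma\preceq I/(u\tau)$. Add independent Gaussian noise of covariance $I/(u\tau)-\Sigma$.

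2) Let $\pi$ be G--optimal for $\cA$. Since $\pi_ia(i)a(i)^\top\preceq V(\pi)$, we have $\pi_i\|a(i)\|^2_{V(\pi)^{-1}}\le1$, so $\pi_i\le1/d$. Place the arms one by one into the lightest of $s$ bins. Every bin has $\pi$--mass at most $1/s+1/d\le2/s$. From each bin, independently, select arm $i$ with probability $q_i=s\pi_i/4$, and no arm with the remaining probability, which is at least $1/2$. By Cauchy--Schwarz, the contribution of a bin has covariance at least $\frac12\sum_iq_ia(i)a(i)^\top$, summed over that bin. The sum $x$ of the selected arms thus satisfies $\mathrm Exx^\top\succeq\frac s8V(\pi)$. Play each nonempty sum $\lceil8u\tau P(x)/s\rceil$ times. The Gram matrix is at least $u\tau V(\pi)$, and least squares gives the claim.
\end{proof}

\begin{lemma}\label{lem:error}
\Cref{alg:decoy} errs with probability at most $(K+2^K)e^{-\tau/H}$, where $H=\Hl(\theta)$.
\end{lemma}
\begin{proof}
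If screening misses $i^*$, then an arm with gap at least $\Delta_{m+1}\ge\sqrt{m/H}$ is estimated at least as high as $i^*$. The difference of two estimates has variance at most $m/(2\tau)$. This event thus has probability at most $Ke^{-\tau/H}$.

For the rounds, regard the outputs of \textsc{Measure} as generated in advance for all arms. The $\hat p_k(i)$, $i\in[K]$, are then independent $\mathcal N(p(i),\frac1{u_k\tau})$. Fix a set $S\ni i^*$ of size $k$, and let $q=\lfloor\sqrt k\rfloor\le k-1$. The $q$ worst arms of $S$ have gaps at least $\sqrt{(k-q+1)/H}$. If $i^*$ has the lowest estimate in $S$, the average estimate of these arms is at least $\hat p_k(i^*)$. This has probability at most
\begin{equation}\label{eq:reject}
\exp\Big(-\frac{u_k\tau\,(k-q+1)}{2(1+1/q)H}\Big)\le e^{-\tau/H},
\end{equation}
because $(1+\frac1q)\frac k{k-q+1}\le(1+\frac2{\sqrt k})(1+\frac1{\sqrt k})\le1+\frac5{\sqrt k}$. A union bound over $S$ completes the proof.
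\end{proof}

We let the share of decoys shrink quadratically in the last $h$ rounds, where $h\ge1$ is an integer:
\begin{equation}\label{eq:sizes}
\begin{aligned}
n_k&=k-1+\lceil f_k(K-k+1)\rceil,\\
f_k&=\tfrac dK\min\{1,(k/h)^2\}.
\end{aligned}
\end{equation}
These sizes lie in $[k,K]$. They are nondecreasing, since $n_k=\lceil K-(1-f_k)(K-k+1)\rceil$.

\begin{lemma}\label{lem:leak}
With the sizes \eqref{eq:sizes}, $\cL_T\le m\ln(K/d)+2(h-1)$ for every $T$. If $m=1$, then $\cL_T=0$.
\end{lemma}
\begin{proof}
For $m=1$ the algorithm is non--adaptive. Otherwise $\bx$ is a function of $(B_m,\dots,B_2)$. Put $n_{m+1}=K$. Given $B_{k+1}$, there are $\binom{n_{k+1}}{n_k}$ possible values of $B_k$. Whatever $\theta$ and the past, each has probability at most $\binom{n_{k+1}-k}{n_k-k}^{-1}$. Hence
\[
e^{\cL_T}\le\prod_{k=2}^m\prod_{j=1}^{k}\frac{n_{k+1}-j+1}{n_k-j+1}
=\prod_{j=1}^m\frac{K-j+1}{n_{\max\{j,2\}}-j+1}.
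\]
The $j$--th factor on the right is at most $1/f_j$. The product is thus at most $(K/d)^m(h^h/h!)^2$, and $h!\ge h^he^{1-h}$.
\end{proof}

\begin{lemma}\label{lem:budget}
With the sizes \eqref{eq:sizes}, the rounds of \Cref{alg:decoy} use at most $W\tau+o(\tau)$ pulls, where
\[
W=\frac1s\Big(2\ln m+\frac{4d}h\big(1+O(h^{-1/2})\big)\Big)+O(1).
\]
With $n_k=k$, the term involving $h$ is absent. Screening, if used, adds $64d/(sm)$ to $W$.
\end{lemma}
\begin{proof}
By \Cref{lem:decode}, we must bound $\sum_{k=2}^m(n_k/s+4)(u_k-u_{k+1})$, where $n_k\le k+Kf_k$. The constant $4$ contributes $4u_2$. Summation by parts gives
\begin{align*}
\sum_{k=2}^mk(u_k-u_{k+1})&=u_2+\sum_{k=2}^mu_k\le2\ln m+O(1),\\
\sum_{k=2}^mKf_k(u_k-u_{k+1})&\le\frac d{h^2}\sum_{k=2}^{\max\{h,2\}}2ku_k .
\end{align*}
Finally, $2ku_k=4+20/\sqrt k$.
\end{proof}

\section{Conclusion}
A reliable learner cannot avoid showing a certificate for its answer, so security depends on how many instances one certificate can serve. This gives the price of security for every Gaussian linear bandit within a factor of two, its worst--case growth with $d$, $K$ and the leakage, and sharp constants for orthogonal arms.

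Some questions remain open. \Cref{thm:general} does not give the exact constant when the secure and un--secure prices are comparable. The converse in \Cref{thm:linear} assumes $s\ln K\le d$. All our converses are asymptotic in $T$, and the explicit ones use widely separated gaps, so the trade--off for small budgets may be different.

\appendix
\subsection{Proof of \Cref{thm:general}}
\emph{Lower bounds.} Every price is at least $\Wun$. Take an algorithm of price $W<W'$, and $\cG,\hat w$ from \Cref{lem:observed}.

Suppose its leakage is at most $\ell$. Draw $\bx$ with probability $e^{-\cL_T}\sup_\theta P_\theta(\bx)$, and let $\nu_T$ be the law of $\hat w(\bx)$. Then $\nu_T(F(\lambda))\ge e^{-\cL_T}P_\lambda(\hat w\in F(\lambda))$. As $\cG$ is finite, a subsequence of $\nu_T$ converges. Its limit gives mass at least $e^{-\ell}$ to every $F(\lambda)$. Hence $\Gamma(\ell)\le W'$.

Suppose instead that it is $L$--secure for $\Pi$. The type $\zeta(\theta)=(i^*(\theta),F(\theta)\cap\cG)$ takes finitely many values. Pass to a subsequence along which the joint law of $(\zeta,\hat w)$ converges. Given $\theta$, draw $w$ from the limiting conditional law given $\zeta(\theta)$. By \Cref{lem:observed} and bounded convergence, $w\in F(\theta)$ almost surely. The guessing probability is continuous in the joint law, so it is at most $1/L$. Hence $\Gamma_\Pi(L)\le W'$.

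\emph{Upper bound for leakage.} Let $\nu$ be the law of a random design of cost at most $W_1$ as in the definition of $\Gamma(\ell)$. Add $\epsilon>0$ to all coordinates, so that $V(w)\succ0$. Take any algorithm $\mathsf B$ of price $W_0$. Leah proceeds as follows.
\begin{enumerate}
\item Pull every arm $\lceil\tau^{3/4}\rceil$ times, and let $\tilde\theta$ be the least squares estimate. Set $\lambda=\tilde\theta$, which lies in $\Theta$ almost surely. Draw $w$ from $\nu$ conditioned on $F(\lambda)$.
\item Pull every $x$ exactly $\lceil w_x\tau\rceil$ times. Let $V$ and $\hat\theta$ be the Gram matrix and the estimate from these pulls. If $\|\hat\theta-\lambda\|_V\le\tau^{1/4}$, output $i^*(\lambda)$.
\item Otherwise, run $\mathsf B$ with budget $\lceil W_0\tau\rceil$ and output its answer. Serve its requests from one buffer of fresh rewards for each $x$. When a requested buffer is empty, refill it with $\lceil\epsilon\tau\rceil$ pulls.
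\end{enumerate}
This takes at most $(W_1+W_0+2N\epsilon)\tau+o(\tau)$ pulls.

If step 2 outputs a wrong arm, then $\|\theta-\lambda\|_V^2\ge2\tau/H(\theta)$, because $w$ certifies $\lambda$. Hence $\|\hat\theta-\theta\|_V\ge\sqrt{2\tau/H(\theta)}-\tau^{1/4}$. Given step 1, $\|\hat\theta-\theta\|_V^2\sim\chi^2_d$, so this has probability at most $e^{-\tau/H(\theta)+o(\tau)}$. The same bound holds for an error in step 3.

The Gram matrix $V$ is at most $C_1\tau^{1/4}$ times that of step 1, where $C_1$ depends on neither $\theta$ nor $\tau$. Thus $\|\tilde\theta-\theta\|_V^2$ is at most $C_1\tau^{1/4}$ times a $\chi^2_d$ variable. Step 3 is therefore reached with probability at most some $\delta_\tau\to0$, uniformly in $\theta$. The number of refills is bounded independently of $\tau$, and so is the number $R$ of possible sequences $\bx$. If step 3 is not reached, $\bx$ is a function of $w$. Each $w$ has probability at most $e^\ell\nu(w)$ under every $\theta$. Hence $e^{\cL_T}\le e^\ell+R\delta_\tau$. Let $\epsilon\to0$, $W_1\to\Gamma(\ell)$ and $W_0\to\Wun$.

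\emph{Upper bound for a prior.} Take a joint law as in the definition of $\Gamma_\Pi(L)$, and change only step 1. Draw $\lambda$ from the posterior of $\Pi$ given the rewards of that step, and draw $w$ from its conditional law given the parameter value $\lambda$. The posterior is always absolutely continuous with respect to $\Pi$. So $w\in F(\lambda)$ almost surely under every $\theta$, and the error bound is unchanged.

When $\theta\sim\Pi$, the pairs $(\lambda,\tilde\theta)$ and $(\theta,\tilde\theta)$ have the same law. Hence $\|\lambda-\theta\|=O(\tau^{-3/8})$ in probability. With probability tending to one, step 3 is not reached and $i^*(\lambda)=i^*(\theta)$. On this event Chloe sees a function of $w$ and must guess $i^*(\lambda)$. Since $(\lambda,w)$ has the prescribed law, she succeeds with probability at most $1/L+o(1)$. \hfill$\square$

\subsection{A Hard Set of Arms}
For $2\le m<d$, let $H_m=\max\{m/\Delta_2^2,\ d/\Delta_{m+1}^2\}$. Since $\Hl\le H_m$, a lower bound on the price for $H_m$ also holds for $\Hl$.

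\begin{lemma}\label{lem:hard}
There is an absolute constant $c_0>0$ with the following property. Let $K\ge d\ge160$, $s\ln K\le d$ and $r=\lfloor d/16\rfloor$. Let $\ell\ge0$, and assume $m=2+\lfloor\ell/\ln(eK/d)\rfloor\le r$. There are $K$ arms such that, with $\cX_s$ and $H_m$, every algorithm satisfying either hypothesis of \Cref{lem:count} has price at least $c_0d/(sm)\ge c_0\Psi_K(\ell)/(2s)$.
\end{lemma}
\begin{proof}
\emph{The arms.} Let $D=\lfloor d/2\rfloor$ and $\xi=e^{-64}/32$. Note that $8r\le D$, $d\le3D$ and $d\le32r$. Draw independent $g_j\sim\mathcal N(0,I_D/D)$ and set
\[
a(j)=(g_j,\,1,j,j^2,\dots,j^{d-D-1}).
\]
These vectors are distinct and span $\R^d$ almost surely. We fix an outcome with two further properties:
\begin{itemize}
\item[(a)] $\|\sum_{j\in S}g_j\|^2\le16|S|$ whenever $1\le|S|\le s$.
\item[(b)] Any $4r$ of the $g_j$ have Gram determinant above $(8\xi)^{4r}$.
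\end{itemize}
Property (a) concerns at most $K^s\le e^{3D}$ sets, and $P(\chi^2_D>16D)\le2^{D/2}e^{-4D}$. It thus fails with probability below $1/2$. In (b), each determinant is a product of $4r$ independent variables $\chi^2_n/D$ with $n>D/2$. For these, $\mathrm E(\chi_n^2/D)^{-r}=\prod_{i=1}^r\frac D{n-2i}\le4^r$. By Markov's inequality, (b) fails with probability at most $K^{4r}(32\xi)^{4r^2}\le e^{-4rd}<1/2$. So the outcome exists.

It follows that \emph{fewer than $4r$ of the $g_j$ lie within distance $\xi$ of any subspace of dimension at most $2r$.} Otherwise, consider the Gram matrix of $4r$ such vectors. Its $2r$ largest eigenvalues sum to at most $64r$ by (a). Its $2r$ smallest sum to at most $4r\xi^2$ by the Eckart--Young theorem. Its determinant is then at most $32^{2r}(2\xi^2)^{2r}=(8\xi)^{4r}$, contradicting (b).

\emph{The instances.} Let $M=\max\{d,2/\xi\}$. For each ordered tuple $\sigma$ of $m$ distinct arms, choose a polynomial of degree at most $2m\le d-D-1$ that equals $-M^{2k}$ at $\sigma_k$ and is at most $-M^{2m+2}$ on the rest of $[K]$. To obtain it, interpolate and subtract a large multiple of $\prod_k(j-\sigma_k)^2$. Let $\lambda^\sigma$ consist of $D$ zeros followed by its coefficients, so that the expected rewards are its values. The family $\Lambda=\{\lambda^\sigma\}$ is balanced.

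\emph{Counting.} Let $c_0=\xi^2/2048$ and $|w|\le c_0d/(sm)$. Let $G$ be the upper left $D\times D$ block of $V(w)$. By (a), $\tr G\le16s|w|$. Let $U$ be spanned by its top $r$ eigenvectors. A unit vector $z\perp U$ satisfies $z^\top Gz\le16s|w|/r\le\xi^2/(4m)$.

Suppose that, for some $2\le k\le m$, the vector $g_{\sigma_k}$ is at distance more than $\xi$ from $U_k=U+\operatorname{span}(g_{\sigma_1},\dots,g_{\sigma_{k-1}})$. Take a unit vector $z\perp U_k$ with $\langle z,g_{\sigma_k}\rangle>\xi$. Put $\delta=M^{2k+1}$ and $\theta=\lambda^\sigma+\delta(z,0)$. Under $\theta$, arm $\sigma_k$ has expected reward at least $\delta\xi/2$. The arms $\sigma_1,\dots,\sigma_{k-1}$ keep their negative rewards. All others have reward at most $-M\delta+4\delta\le-M\delta/2$. Thus $i^*(\theta)\ne\sigma_1$ and $H_m(\theta)\le4m/(\delta\xi)^2$. This gives $H_m(\theta)\|\theta-\lambda^\sigma\|^2_{V(w)}\le1$, so $w$ does not certify $\lambda^\sigma$.

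In a certified tuple, therefore, each $\sigma_k$ with $k\ge2$ has fewer than $4r\le d/4$ possible values given its predecessors, out of $K-k+1\ge15K/16$. So $w$ certifies at most a fraction $(d/(eK))^{m-1}<e^{-\ell}$ of $\Lambda$. \Cref{lem:count} completes the proof.
\end{proof}

\subsection{Proof of \Cref{thm:universal}}
\emph{Upper bound.} Fix $W'>\Wun$ and $\lambda\in\Theta$. By \Cref{lem:observed}, some design $w$ of cost $W'$ certifies $\lambda$. Put $V=V(w)/W'$. Let $\pi$ be G--optimal for $\cX$, and let $A_0=dV(\pi)$. Then $\tr(VA_0^{-1})\le1$, so $V\preceq A_0$. The design $dW'\pi$ thus certifies every $\lambda$, and $\Gamma(0)\le dW'$.

Next we choose $y_1,y_2,\dots\in\cX$ so that the matrices
\[
A_t=A_0+\sum_{i\le t}y_iy_i^\top-\frac t3V
\]
satisfy $A_t\succ0$ and $\tr(VA_t^{-1})\le1$. Assume this for some $t$. Let $\mu_i\in[0,1]$ be the eigenvalues of $VA_t^{-1}$. Then $A'=A_t-V/3\succ0$, and $VA'^{-1}$ has eigenvalues $\mu_i'=\mu_i/(1-\mu_i/3)\le\frac32\mu_i$. Passing to $A'$ raises the trace by $\frac13\sum_i\mu_i\mu_i'\le\frac13\sum_i\mu_i'^2$. By the Sherman--Morrison formula, adding $yy^\top$ then lowers it by
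\[
\frac{y^\top A'^{-1}VA'^{-1}y}{1+y^\top A'^{-1}y}.
\]
For $y$ drawn from $w/W'$, the numerator has mean $\sum_i\mu_i'^2$ and the denominator has mean $1+\sum_i\mu_i'\le5/2$. Some $y$ therefore lowers the trace by at least $\frac25\sum_i\mu_i'^2$. Take it as $y_{t+1}$.

Let $1\le m\le d$. Let $z$ be the count vector of a multiset drawn uniformly from all multisets of $2d$ elements of $\cX$. The design $\frac{3W'}m(d\pi+z)$ has cost $9dW'/m$, and its law does not depend on $\lambda$. Since $A_m\succ0$, it certifies $\lambda$ whenever the multiset contains $y_1,\dots,y_m$ with multiplicity. This has probability
\[
\prod_{i=0}^{m-1}\frac{2d-i}{N+2d-1-i}\ge\Big(\frac d{3N}\Big)^m .
\]
Take $m=\min\{d,\lfloor\ell/\ln(3N/d)\rfloor\}$, or use $\Gamma(0)$ if this is zero. In both cases $\Gamma(\ell)=O(1+\Psi_N(\ell))W'$. Now apply \Cref{thm:general}.

\emph{Lower bound.} Take $m,r$ as in \Cref{lem:hard}, with $s=1$. If $m>r$, then $\Psi_K(\ell)\le d/r\le32$, and $\Wl\ge\Wun$ suffices. Otherwise, by \Cref{lem:hard}, it is enough to show that $\Wun\le12$ for $H_m$. Spend $8\tau$ pulls on a G--optimal design and keep the $m$ best arms. Then pull each of them $4\tau/m$ times, and output the one with the best mean. The two stages err with probabilities at most $Ke^{-\tau\Delta_{m+1}^2/d}$ and $me^{-\tau\Delta_2^2/m}$. Both are at most $Ke^{-\tau/H_m}$. \hfill$\square$

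\subsection{Proof of \Cref{thm:sharp}: Lower Bounds}
Fix $M\ge K$. For a permutation $\sigma$ of $[K]$, let $\lambda^\sigma$ give arm $\sigma_k$ the expected reward $-M^{2k}$. The uniform prior on $\Lambda=\{\lambda^\sigma\}$ is exchangeable and balanced. For a design $w$, put $\alpha=(1-1/M)^{-2}$ and $v_i=\alpha V(w)_{ii}$. Coded arms are $0/1$ vectors of weight at most $s$, so
\begin{equation}\label{eq:power}
v_i\le\alpha|w|,\qquad\textstyle\sum_iv_i\le\alpha s|w| .
\end{equation}
We will let $M\to\infty$, so that $\alpha\to1$. We claim that if $w$ certifies $\lambda^\sigma$, then
\begin{equation}\label{eq:rank}
v_{\sigma_k}\ge b_k:=2/\max\{k,2\}\quad\text{for all }k\in[K].
\end{equation}
For $k\ge2$, obtain $\theta$ by raising arm $\sigma_k$ to $M^{2k+1}$. It becomes best. The $k-1$ earlier arms have gaps at least $M^{2k+1}$, and the others at least $M^{2k+2}$. So $\Hl(\theta)\le k/M^{4k+2}$, while $\|\theta-\lambda^\sigma\|^2_{V(w)}\le M^{4k+2}v_{\sigma_k}$. For $k=1$, lower arm $\sigma_1$ by $M^5$. Then $\sigma_2$ is best, $\sigma_1$ has gap at least $M^5(1-1/M)$, and the others at least $M^6(1-1/M)$. So $\Hl(\theta)\le2\alpha/M^{10}$. In both cases the definition of a certificate gives \eqref{eq:rank}.

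Let $n_k=|\{i:v_i\ge b_k\}|$ for all $k\ge1$. Since $\sum_{k\ge j}\frac2{k(k+1)}=\frac2j$,
\begin{equation}\label{eq:layers}
\sum_iv_i\ge\sum_{k\ge2}\frac{2n_k}{k(k+1)} .
\end{equation}
If $w$ certifies any member of $\Lambda$, then $n_k\ge\min\{k,K\}$.

\emph{Proof for \eqref{eq:den} and \eqref{eq:exch}.} If moreover $n_2\ge L$, then \eqref{eq:layers} gives $\sum_iv_i\ge Q_L$, where
\[
Q_L=L+\sum_{k=L+1}^K\frac2k\ge L+2\ln\frac{K}{L+1}.
\]
Since $n_2\ge2$ always holds, \Cref{lem:observed} and \eqref{eq:power} show that every algorithm has price at least $Q_2/s$. This gives the lower bound in \eqref{eq:den}.

Now let an algorithm have price $W<Q_L/s$. Choose $W'>W$ and $M$ with $\alpha sW'<Q_L$, and let $\theta$ be uniform on $\Lambda$. With probability tending to one, $\hat w$ certifies $\theta$. The set $\{i:v_i\ge1\}$ computed from $\hat w$ then contains $i^*$ and has at most $L-1$ elements. Guessing in this set shows that the algorithm is not $L$--secure. This gives the lower bound in \eqref{eq:exch}.

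\emph{Proof for \eqref{eq:balsharp}--\eqref{eq:leakall}.} By \Cref{lem:count}, a design of cost at most $W'$ certifies a fraction at least $e^{-\ell}$ of $\Lambda$, where $W'$ is arbitrarily close to the price. The sets $\{i:v_i\ge b_k\}$ are nested. Choosing $\sigma_1,\sigma_2,\dots$ in turn, we see that the fraction of permutations satisfying \eqref{eq:rank} is $\prod_{k\le K}f_k$, where now $f_k=\frac{n_k-k+1}{K-k+1}\in(0,1]$. Hence
\begin{equation}\label{eq:entropy}
\textstyle\sum_{k\le K}\ln f_k\ge-\ell .
\end{equation}

Let $k=\min\{K,2+\lfloor\ell\rfloor\}$. If $k=K$, then $n_k=K$. Otherwise, $f_j\le n_k/K$ for $j\le k$, and \eqref{eq:entropy} gives $n_k\ge K/e$. So $\sum_iv_i\ge2K/(ek)$. Together with $\sum_iv_i\ge Q_2$, $\max_iv_i\ge1$ and \eqref{eq:power}, this proves the lower bound in \eqref{eq:leakall}.

For the sharp constant, let $K,\ell\to\infty$. If $\ell>K/\sqrt{\ln K}$, then $8K/\ell=o(\ln K)$ and the bound $Q_2$ suffices. Otherwise fix $\gamma\in(0,1)$. Substituting $n_k=k-1+f_k(K-k+1)$ in \eqref{eq:layers} gives
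\[
\sum_iv_i\ge2\ln K-O(1)+2(1-\gamma)K\!\sum_{2\le k\le\gamma K}\frac{f_k}{(k+1)^2}.
\]
Let $h=\lceil\ell/2\rceil$, so that $h\to\infty$ and $h=o(K)$. From $y\ge1+\ln y$ and $\ln f_k\le0$ we obtain
\[
\frac{f_k}{(k+1)^2}\ge\frac{\ln f_k}{h^2}+
\begin{cases}
h^{-2}\big(1+2\ln\frac h{k+1}\big),&k<h,\\
(k+1)^{-2},&k\ge h.
\end{cases}
\]
The terms of the first case sum to $(3-o(1))/h$, and those of the second to $(1-o(1))/h$. By \eqref{eq:entropy}, the terms $h^{-2}\ln f_k$ sum to at least $-2/h$. The total is at least $(2-o(1))/h$. Hence
\[
\sum_iv_i\ge2\ln K-O(1)+(1-\gamma)(8-o(1))K/\ell .
\]
Letting $\gamma\to0$ proves the lower bound in \eqref{eq:leaksharp}. Taking $\ell=\ln(2K/L)$ proves the one in \eqref{eq:balsharp}. \hfill$\square$

\subsection{Proof of \Cref{thm:sharp}: Upper Bounds}
Write $H=\Hl(\theta)$. Run \Cref{alg:decoy} with $m=K$ and the sizes \eqref{eq:sizes} for $h=1+\lfloor\ell/2\rfloor$. Lemmas~\ref{lem:error}--\ref{lem:budget} give \eqref{eq:leaksharp} and \eqref{eq:leakall}. Then \eqref{eq:balsharp} follows from \eqref{eq:bal}, since $\ln K=o(K/\ln K)$.

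\emph{Proof for \eqref{eq:exch}.} We may assume $L\ge6$. Let $\beta=\max\{1,\sqrt{L/s}\}$. Say that an arm has precision $u$ if its pooled estimate has variance $1/(u\tau)$.
\begin{enumerate}
\item Run \Cref{alg:decoy} with $m=K$ and $n_k=k$, and stop when $S_L$ is formed. Its arms have precision at most $u_7<1$.
\item Use \textsc{Measure} to raise the precision of $S_L$ to $1+1/\beta$. Let $C$ be its six arms with the best estimates, and let $j$ be the leader.
\item With probability $1-5/L$ remove the leader from $C$, and otherwise remove the sixth arm. Call the resulting set $B$, and raise its precision to $1+\beta$.
\item Output the one of the six arms with the best final estimate.
\end{enumerate}
By Lemmas~\ref{lem:decode} and~\ref{lem:budget}, the number of pulls divided by $\tau$ is at most
\[
\frac{2\ln K}s+O(1)+\Big(\frac Ls+4\Big)\Big(1+\frac1\beta\Big)+9\beta,
\]
which agrees with \eqref{eq:exch}.

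Again regard all estimates as generated in advance. Errors in step 1 are covered by \Cref{lem:error}. If $i^*\in S_L\setminus C$, then $i^*$ is the lowest of seven arms at a precision above $u_7$, and \eqref{eq:reject} applies to each such set. Otherwise an error means that $i^*$ loses to another arm $i\in C$, and at least one of the two lies in $B$. For each $i$ and each of the three possible pairs of precisions, the difference of the estimates has variance at most $(\frac1{1+\beta}+\frac1{1+1/\beta})/\tau=1/\tau$. Since $\Delta_2^2\ge2/H$, these events have total probability at most $3Ke^{-\tau/H}$.

Chloe sees a function of $Y=(S_K,\dots,S_L,B)$. Under an exchangeable prior, the joint law of $Y$, $j$ and the coin in step 3 is invariant under relabeling of the arms. Relabeling acts transitively on the values of $Y$ and fixes the coin, so $Y$ is independent of the coin. Given both, $j$ is uniform on $B$ or on $S_L\setminus B$, according to the coin. Given $Y$ alone, $j$ is therefore uniform on $S_L$. Finally, $P(j\ne i^*)\to0$ by bounded convergence, so the algorithm is $L$--secure.

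\emph{Proof for \eqref{eq:den}.} Leah first calls $\textsc{Measure}([K],72/K)$, which adds $O(1)$ to the price. Call the outcome \emph{easy} if the leader's margin over the second arm is at least half the range of the estimates. In that case she will output the leader, but she still plays the schedule of \Cref{alg:decoy}, with $m=K$ and $n_k=k$, for a uniformly random chain $B_K\supset\dots\supset B_2$. Otherwise she runs that algorithm and outputs its answer.

Suppose the outcome is easy and the leader is wrong. Let $E$ be the largest absolute estimation error. The margin is at most $2E$, so the range of the estimates is at most $4E$, and $\Delta_K\le6E$. Thus $E^2\ge K/(36H)$, which has probability at most $2Ke^{-\tau/H}$. With Lemmas~\ref{lem:error} and~\ref{lem:budget}, this gives the stated price.

Under every $\theta$, the sequence $\bx$ is determined by one of $K!/2$ chains. Under $\theta=e_j$, the outcome is easy with probability tending to one, so each chain has probability at least $(2-o(1))/K!$. Given any chain, a reliable list must therefore contain $j$ with probability tending to one. This holds for every $j$, so the algorithm is deniable. \hfill$\square$

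\subsection{Proof of \Cref{thm:linear}}
\emph{Upper bounds.} Let $y=\ell/(2+\ln(K/d))$. Run \Cref{alg:decoy} with the sizes \eqref{eq:sizes} and $m=h=\max\{1,\min\{d,\lfloor y\rfloor\}\}$. By \Cref{lem:leak}, the leakage is at most $\ell$. By Lemmas~\ref{lem:error} and~\ref{lem:budget}, the price is $O(1+(\ln d+d/m)/s)$. Since $d/m=O(1+\Psi_K(\ell))$, the bound on $\Wl$ follows.

Next, $\ln K/\ln(eK/d)\le\min\{\ln K,1+\ln d\}$. Under the assumptions of the theorem, every $\ell\le\ln K$ therefore satisfies
\[
\Psi_K(\ell)\ge\max\Big\{\frac d{1+\ln K},\frac d{2+\ln d}\Big\}\ge\max\Big\{\frac s2,\ln d\Big\}.
\]
With \eqref{eq:bal}, this gives the bound on $\Wb$.

\emph{Lower bounds.} For $\Wb$, apply \Cref{lem:hard} with $\ell=\ln(2K/L)\le\ln K$. Its assumption holds because $m\le3+\ln d\le r$ for $d\ge160$. Also $\Psi_K(\ell)\ge\frac12\Psi_K(\ln(K/L))$.

For $\Wl$, \Cref{lem:hard} gives the term $\Psi_K(\ell)/s$ unless $m>r$, in which case this term is at most $32$. It remains to find arms on which every algorithm has price $\Omega(1+(\ln d)/s)$. Take $e_1,\dots,e_{d-1}$ and $je_d$ for $1\le j\le K-d+1$. Let $\lambda_k=-M^{2k}$ for $k\in[d]$, with $M\ge K$. All arms $je_d$ have expected reward at most $-M^{2d}$. The proof of \eqref{eq:rank} thus applies unchanged, and a certificate for $\lambda$ has $v_k\ge2/k$ for $2\le k\le d-1$. The bounds \eqref{eq:power} hold for the first $d-1$ coordinates. By \Cref{lem:observed}, every price is at least $\max\{1,\frac1s\sum_{k=2}^{d-1}\frac2k\}$. \hfill$\square$

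\end{document}
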